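# Automated Selection of a Spatially Dependent Total Variation Parameter with Optimal Pointwise Error for Elliptic Blur

Claude

*Autonomous unpublished manuscript*

**Abstract** Total variation restoration with a spatially dependent regularization parameter is analyzed for periodic planar images. The blur is an invertible elliptic pseudodifferential operator of negative order. Given the noise level and a sufficiently large threshold, which depends on the blur only, a rule based on local tests selects the parameter in logarithmically many restorations. Up to a constant, the error at each point is then bounded by the best compromise, over all window sizes, between the local oscillation of the image and the amplified noise. Under Gaussian noise the method attains the minimax rates, including the logarithmic factors, for bounded images of bounded variation in $L^2$ and for Hölder images of exponent at most one in $L^\infty$. On a family of test images it recovers both a small detail and the background, while every scalar parameter fails on one of them. The pointwise bound also holds for the Radon transform.

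## 1 Introduction

An image $\hat u$ is often observed only through blurred and noisy data

$$z=K\hat u+\eta, \tag{1.1}$$

where the linear operator $K$ is known. Total variation (TV) regularization [21] is a standard way of restoring $\hat u$. Its parameter has two conflicting tasks: it should be small enough to let details survive and large enough to clean homogeneous regions. This suggests the model

$$\text{minimize}\quad \frac12\int_\Omega|Ku-z|^2\,dx+\int_\Omega\alpha(x)|Du|\quad\text{over }u\in BV(\Omega), \tag{1.2}$$

or its counterpart with a weight in the fidelity term. The whole function $\alpha$ must now be found from the data.

Dong, Hintermüller and Rincon-Camacho [8], building on the local constraints of [3], proposed an automated loop for the fidelity weight. The image is restored, the residual is compared locally with the expected maximum of a noise statistic, and the regularization is relaxed wherever the test fails. A related loop with multiscale tests was introduced for one-dimensional denoising in [6] and carried over to images in [16]. Further selection rules are given in [15, 17] and, for tomography, in [9]. Structural properties of weighted TV denoising are studied in [14]. These works report clear numerical gains. To our knowledge, however, there is no proof that such a loop finds the right local parameter in a deblurring problem.

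The obstacle is that $K$ is nonlocal. For $K=I$, comparison arguments lead to pointwise bounds; see the recent results of [24] for piecewise constant grid images. With blur these arguments are unavailable, and a strong edge might disturb the reconstruction, and the tests, far away from it. The global $L^\infty$-bounds of [5], which are uniform under a source condition, do not exclude this. The closest statistical result is due to del Álamo and Munk [7]; see also [11]. They minimize the total variation subject to multiscale constraints and an imposed $L^\infty$-bound, and they prove global $L^q$-rates in any dimension that are minimax up to a logarithmic factor.

In this paper we treat (1.2) on the two-dimensional torus for elliptic blurs of order $-a<0$ (Assumption 1). Let $\delta$ be a known bound on the wavelet coefficients of $z-K\hat u$. We give two selection algorithms, each using a threshold $\tau\ge\tau_0(K)$. For every $\hat u\in L^2(\Omega)$ they terminate, and their output satisfies

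$$\|u-\hat u\|_{L^\infty(B(x,R/2))}\le C\Big(\operatorname*{osc}_{B(x,R)}\hat u+\frac{\delta}{R^{1+a}}\Big)\qquad\text{for all }x\in\Omega,\ 0<R\le\tfrac14. \tag{1.3}$$

Here osc is the essential oscillation, and $C$ depends on $K$ and $\tau$ only. No source condition and no bound on $\hat u$ are used. The second algorithm solves (1.2) at most $\max(1,a^{-1}\log_2(\|\hat u\|_{L^2}/\delta))$ times.

Bounds of the form (1.3) are familiar for kernel estimators with a locally selected bandwidth [13, 19]. The new point is that one minimizer of (1.2) achieves them at all positions and scales simultaneously. For $N$ pixels with Gaussian noise of fixed variance, we also obtain the squared $L^2$-error $(\log N/N)^{1/(2+2a)}$ on bounded sets of $BV\cap L^\infty$, together with a matching lower bound. In our setting this closes the logarithmic gap in [7]. Moreover, spatial adaptation is necessary: no scalar parameter satisfies (1.3), even if it is chosen with knowledge of $\hat u$.

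The main tool is a local estimate for (1.2) that does not depend on the size of the image outside the disc considered. To prove it we localize the coefficients of the vaguelette–wavelet expansion of [1, 10], which preserves the sign of the fidelity term. An energy estimate and De Giorgi's iteration then replace the comparison principle.

Section 2 describes the setting and states the local estimate. Section 3 derives (1.3) and analyzes a purely residual-driven algorithm. The faster hierarchical algorithm follows in Sect. 4. Gaussian noise and the comparison with scalar parameters are treated in Sect. 5, and tomography in Sect. 6. Section 7 concludes. The proof of the local estimate is given in Appendix A.

## 2 The Weighted Model and a Local Estimate

### 2.1 Setting

Let $\Omega=\mathbb R^2/\mathbb Z^2$, with distance $|x-y|$ and open discs $B(x,R)$. We write $\bar v$ for the mean of $v$, $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product, $J_\alpha(v)=\int_\Omega\alpha|Dv|$ and $J=J_1$. For the coarea formula and the Sobolev and Poincaré inequalities in $BV$ we refer to [4].

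A pseudodifferential operator of order $\mu$ acts by $Pe^{2\pi i\xi\cdot x}=b(x,\xi)e^{2\pi i\xi\cdot x}$, $\xi\in\mathbb Z^2$. Its symbol $b$ is smooth on $\Omega\times\mathbb R^2$ and satisfies $|\nabla_x^i\nabla_\xi^jb|\le C_{i,j}(1+|\xi|)^{\mu-j}$. Adjoints have the same order, orders add under composition, and $P$ maps the Sobolev space $H^\mu$ boundedly to $L^2$ [22, Chap. 4].

**Assumption 1** The operator $K$ is real and $K1=K^*1=1$. For some $a>0$ it is pseudodifferential of order $-a$, and it has a pseudodifferential inverse of order $a$.

Examples are $(I-w\Delta)^{-a/2}$ with $w>0$, which for $a=3$ is the blur with an exponential point spread function, and the spatially varying blurs $(I-\operatorname{div}(A(x)\nabla))^{-1}$ with $A$ smooth, symmetric and positive definite. Gaussian blur and kernels whose Fourier transform has zeros are not covered.

Fix a periodized orthonormal Meyer basis $\{1\}\cup\{\psi_Q\}$ of $L^2(\Omega)$ [20]. The index $Q$ runs over the dyadic squares, each counted three times, with centre $x_Q$ and side $h_Q\le1$. The function $\psi_Q$ is the periodization of $h_Q^{-1}\psi((x-x_Q)/h_Q)$, where $\psi$ is one of three real functions with Fourier transform $\hat\psi\in C_c^\infty(\mathbb R^2\setminus\{0\})$. We measure noise in the norm

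$$\|\eta\|_W=\max\Big(|\bar\eta|,\ \sup_Q|\langle\eta,\psi_Q\rangle|\Big)\le\|\eta\|_{L^2}.$$

Define

$$\theta_Q=h_Q^{-1-a}K^*\psi_Q,\qquad g_Q=h_Q^{1+a}K^{-1}\psi_Q,\qquad v_Q=\langle v,\theta_Q\rangle. \tag{2.1}$$

The families $\theta_Q$ and $g_Q$ have mean zero and are biorthogonal. For $v\in L^2(\Omega)$,

$$Kv=\bar v+\sum_Qh_Q^{1+a}v_Q\psi_Q,\qquad v=\bar v+\sum_Qv_Qg_Q, \tag{2.2}$$

with convergence in $L^2$ and in distributions, respectively.

Put $d_Q(x)=1+|x-x_Q|/h_Q$. We often use that $\sum_{h_Q=h}d_Q(x)^{-3}\le C$ on each level $h$. In Sects. 2–4 and Appendix A, constants depend only on $K$ and, where these occur, on $\Lambda$ and $\tau$.

**Lemma 2** *For all integers $i,p,n\ge0$,*

$$|\nabla^i\Delta^{-p}g_Q|+h_Q^2\,|\nabla^i\Delta^{-p}\theta_Q|\le C_{i,p,n}\,h_Q^{2p-i}\,d_Q^{-n}. \tag{2.3}$$

*Moreover, for every level $h$ and every $v\in BV(\Omega)$,*

$$\sum_{h_Q=h}h\,|v_Q|\le CJ(v). \tag{2.4}$$

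*Proof* Let $P$ have order $\mu$ and write $h=h_Q$. By Poisson summation,

$$P\psi_Q(x)=\sum_{l\in\mathbb Z^2}h^{-1}\int b(x,\xi/h)\hat\psi(\xi)e^{2\pi i\xi\cdot(x+l-x_Q)/h}\,d\xi .$$

On the support of $\hat\psi$, all $\xi$-derivatives of $b(x,\xi/h)$ are $O(h^{-\mu})$. Integration by parts gives $|P\psi_Q|\le C_nh^{-1-\mu}d_Q^{-n}$. The choices $P=\nabla^i\Delta^{-p}K^{-1}$ and $P=\nabla^i\Delta^{-p}K^*$ prove (2.3).

Since $\theta_Q=\operatorname{div}\nabla\Delta^{-1}\theta_Q$, we have $h|v_Q|\le C\int d_Q^{-3}|Dv|$. Summation over the level gives (2.4). □

### 2.2 First-order Optimality

A *window function* is a positive function $H$ on $\Omega$ with Lipschitz constant at most one. Given $z\in L^2(\Omega)$ and $\delta>0$, let $u_H$ be the solution of (1.2) with

$$\alpha=\delta H^a .$$

It exists because $K1=1$ (see [2]), and it is unique because $K$ is injective. Its residual coefficients are

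$$\rho_Q=\langle Ku_H-z,\psi_Q\rangle .$$

**Lemma 3** *The function $u=u_H$ has mean $\bar z$. For all $v\in BV(\Omega)$,*

$$\mathcal L(v):=\sum_Qh_Q^{1+a}\rho_Qv_Q\le J_\alpha(u-v)-J_\alpha(u),\qquad|\mathcal L(v)|\le J_\alpha(v). \tag{2.5}$$

*Furthermore, for all $Q$,*

$$|\rho_Q|\le C\delta\big(1+H(x_Q)/h_Q\big)^a. \tag{2.6}$$

*Proof* Compare $u$ with $u-tv$, use the convexity of $J_\alpha$, and let $t\downarrow0$. This gives

$$\langle Ku-z,Kv\rangle\le J_\alpha(u-v)-J_\alpha(u)\le J_\alpha(v).$$

Taking $v=\pm1$ shows that $\bar u=\bar z$, and (2.5) follows from (2.2). For $v=g_Q$, the Lipschitz property of $H$ and (2.3) yield

$$h_Q^{1+a}|\rho_Q|\le J_\alpha(g_Q)\le C\delta h_Q\,(H(x_Q)+h_Q)^a .\qquad□$$

### 2.3 The Local Estimate

The next theorem compares $u_H$ with any image $f$ that is almost constant on a disc and explains the data there. We shall use it both for $f=\hat u$ and for an earlier reconstruction.

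**Theorem 4** *Let Assumption 1 hold. Let $H$ be a window function, $u=u_H$, and $B=B(x_0,R)$ with $R\le\min(\frac14,\frac12H(x_0))$. Suppose that $f\in L^2(\Omega)$, $c\in\mathbb R$ and $\Lambda\ge1$ satisfy:*

(i) $\|f-c\|_{L^2(B)}\le\Lambda\delta R^{-a}$;

(ii) $|\bar z-\bar f|\le\Lambda\delta$, *and* $|\langle z-Kf,\psi_Q\rangle|\le\Lambda\delta$ *whenever* $x_Q\in B$;

(iii) *for all $Q$,*
$$|\langle z-Kf,\psi_Q\rangle|+|\rho_Q|\le\Lambda\delta\Big(1+\frac{R+|x_Q-x_0|}{h_Q}\Big)^a .$$

*Then, with $B'=B(x_0,R/2)$ and $C=C(K,\Lambda)$,*

$$\|u-c\|_{L^\infty(B')}+R^{-1}|Du|(B')\le C\delta R^{-1-a}, \tag{2.7}$$

$$|\rho_Q|\le C\delta\qquad\text{whenever }x_Q\in B'. \tag{2.8}$$

The proof is given in Appendix A. Neither the amplitude nor the variation of $f$ outside $B$ enters the constant. This allows a local test to be interpreted even next to arbitrarily strong edges or textures.

## 3 Spatial Adaptation by Local Tests

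Throughout this section and the next we suppose that Assumption 1 holds and that

$$\hat u\in L^2(\Omega),\qquad\|z-K\hat u\|_W\le\delta. \tag{3.1}$$

### 3.1 The Ideal Window

Call a disc $B$ of radius $R\le\frac14$ *flat* if $\|\hat u-c\|_{L^2(B)}\le\delta R^{-a}$ for some constant $c$. Let $R_*(x)$ be the largest radius of a flat disc centred at $x$. A disc contained in a flat disc is flat, so $R_*$ is a window function. Taking $c=0$ shows that

$$R_*\ge\min\big(\tfrac14,(\delta/\|\hat u\|_{L^2})^{1/a}\big). \tag{3.2}$$

The function $R_*$ is unknown. It suffices, however, to find a window function that lies above it and leaves a small residual.

**Theorem 5** *Let $H\ge R_*$ be a window function, and suppose that $u=u_H$ satisfies $\|Ku-z\|_W\le\Lambda\delta$. Then (1.3) holds. If in addition $\hat u\in BV(\Omega)$, then, with $q_*=\frac{2+a}{1+a}$,*

$$J(u)\le C(J(\hat u)+\delta),\qquad\|u-\hat u\|_{L^{q_*}}^{q_*}\le C\delta^{1/(1+a)}(J(\hat u)+\delta). \tag{3.3}$$

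*Proof* Let $B(y,r)$ be flat with constant $c$. Then $H(y)\ge r$, so Theorem 4 applies to $B(y,r/2)$ with $f=\hat u$. It gives

$$\|u-c\|_{L^\infty(B(y,r/4))}+r^{-1}|Du|(B(y,r/4))\le C\delta r^{-1-a}. \tag{3.4}$$

To prove (1.3), let $o$ be the oscillation of $\hat u$ on $B(x,R)$, which we may assume finite. Let $c$ lie between the essential infimum and supremum of $\hat u$ on this disc. Define $r\le R/2$ by

$$\delta r^{-1-a}=\max\big(2o,\ \delta(R/2)^{-1-a}\big).$$

For every $y\in B(x,R/2)$ we have $\|\hat u-c\|_{L^2(B(y,r))}\le\sqrt\pi\,ro\le\delta r^{-a}$. Hence (3.4) implies (1.3).

For (3.3), put $R_j=2^{-j-2}$, $j\ge0$. Choose a maximal $R_j/4$-separated subset $X_j$ of $\{R_j\le R_*<2R_j\}$. By (3.2), only finitely many $X_j$ are nonempty. The discs $B(x,R_j/4)$, $x\in X_j$, $j\ge0$, cover $\Omega$, and the discs $B(x,R_j)$ are flat. Since $q_*<2$, flatness, Hölder's inequality and (3.4) give

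$$\int_{B(x,R_j/4)}|u-\hat u|^{q_*}\le CR_j^2\big(\delta R_j^{-1-a}\big)^{q_*}=C\delta^{1/(1+a)}\cdot\delta R_j^{-a}.$$

Also $|Du|(B(x,R_j/4))\le C\delta R_j^{-a}$. It therefore remains to show that

$$\sum_{j\ge0}\#X_j\;\delta R_j^{-a}\le C(J(\hat u)+\delta). \tag{3.5}$$

The term $j=0$ is at most $C\delta$. For $j\ge1$ and $x\in X_j$, the disc $B(x,2R_j)$ is not flat. The Sobolev–Poincaré inequality then yields

$$\delta R_j^{-a}\le C|D\hat u|(B(x,2R_j)).$$

Go through these discs in order of increasing radius, and keep a disc if it is disjoint from those already kept. Charge every other disc to a kept disc of no larger radius that it meets. By separation, a kept disc of radius $2R_i$ is charged by at most $C$ discs from each level $j\le i$. Its total charge is thus at most $C\sum_{j\le i}\delta R_j^{-a}\le C\delta R_i^{-a}$. Summing over the disjoint kept discs proves (3.5). □

### 3.2 Acceptance of a Local Parameter Value

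Given a window function $H$ and a threshold $\tau$, we *accept* the value $H(x)$ if

$$|\rho_Q|\le\tau\delta\quad\text{for all }Q\text{ with }x_Q\in B(x,H(x)/4), \tag{3.6a}$$

$$\min_{c\in\mathbb R}\|u_H-c\|_{L^2(B(x,H(x)/4))}\le\tau\delta H(x)^{-a}. \tag{3.6b}$$

The first test concerns the residual, and the second the local variance of the reconstruction. Since the residual belongs to $L^2$, only finitely many squares can violate (3.6a).

**Lemma 6** *There is $\tau_0=\tau_0(K)$ with the following property. If $\tau\ge\tau_0$, $H$ is any window function and $H(x)\le2R_*(x)$, then $H(x)$ is accepted.*

*Proof* Apply Theorem 4 with $f=\hat u$ to the flat disc $B(x,R)$, $R=H(x)/2$. Conditions (i) and (ii) hold with $\Lambda=1$. Since $H(x_Q)\le2R+|x_Q-x|$, estimate (2.6) gives (iii) with $\Lambda$ depending only on $K$. Now (2.8) and (2.7) imply (3.6a) and (3.6b). □

Thus a rejected value can be halved without falling below $R_*$, whatever the window function does elsewhere.

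### 3.3 A Residual-driven Algorithm

The first algorithm follows the pattern of [6, 8, 16] and uses only the residual.

**Basic Algorithm.**

1. Set $H_0\equiv\frac14$ and $k=0$.
2. Solve (1.2) with $\alpha=\delta H_k^a$. Let $\mathcal Q_k$ be the set of all $Q$ with $|\rho_Q|>\tau\delta$.
3. If $\mathcal Q_k$ is empty, return the solution.
4. Set $H_{k+1}(x)=\min\big(H_k(x),\ \min_{Q\in\mathcal Q_k}(\frac12H_k(x_Q)+|x-x_Q|)\big)$, increase $k$ by one, and go to step 2.

**Theorem 7** *Under Assumption 1 and (3.1), and for $\tau\ge\tau_0$, the basic algorithm stops after at most $17\int_\Omega R_*^{-2}dx$ updates. Its output satisfies (1.3) and, if $\hat u\in BV(\Omega)$, also (3.3).*

*Proof* Each $H_k$ is a window function. For $Q\in\mathcal Q_k$, Lemma 6 gives $\frac12H_k(x_Q)>R_*(x_Q)$. Since $R_*$ is 1-Lipschitz, induction shows that $H_k\ge R_*$ for all $k$.

Let $Q\in\mathcal Q_k$ and $H_k(x_Q)=8r$. On $B(x_Q,r)$ we have $H_k\ge7r$ and $H_{k+1}\le5r$. Each update therefore increases $\int H_k^{-2}$ by at least $\pi(\frac1{25}-\frac1{49})>\frac1{17}$. This integral never exceeds $\int R_*^{-2}$, which is finite by (3.2). At termination, Theorem 5 applies. □

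## 4 A Hierarchical Selection Algorithm

The bound on the number of updates in Theorem 7 is polynomial in $1/\delta$, because an update may cause a test to fail elsewhere. We now visit the scales $R_k=2^{-k-2}$ once, from coarse to fine, and never test an accepted point again.

**Hierarchical Algorithm.**

1. Set $H_0\equiv\frac14$, $A_0=\Omega$ and $k=0$.
2. Let $u_k$ solve (1.2) with $\alpha=\delta H_k^a$.
3. Let $A_{k+1}$ consist of those $x\in A_k$ at which $H_k(x)$ is not accepted according to (3.6). If $A_{k+1}$ is empty, return $u_k$.
4. Set $H_{k+1}=\min\big(H_k,\ R_{k+1}+\operatorname{dist}(\cdot,A_{k+1})\big)$, increase $k$ by one, and go to step 2.

**Theorem 8** *Under Assumption 1 and (3.1), and for $\tau\ge\tau_0$, the hierarchical algorithm solves (1.2) at most*

$$\max\big(1,\ a^{-1}\log_2(\|\hat u\|_{L^2}/\delta)\big)$$

*times. Its output satisfies (1.3) and, if $\hat u\in BV(\Omega)$, also (3.3).*

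*Proof* By induction, $H_k$ is a window function, $H_k\ge R_k$ everywhere, and $H_k=R_k$ on $A_k$. Lemma 6 shows that $R_*<R_{k+1}$ on $A_{k+1}$. As before, this gives $H_k\ge R_*$ for all $k$. If step 2 is reached with $k\ge1$, then $A_k\ne\emptyset$, and (3.2) gives $2^{-k-2}>(\delta/\|\hat u\|_{L^2})^{1/a}$. This proves the bound on the number of solves.

Let $H$ be the final window function and $u=u_H$. By Theorem 5 it suffices to show that $\|Ku-z\|_W\le C\delta$. Fix $x\in\Omega$, and let $j$ be the last index with $x\in A_j$. The value $H_j(x)=R_j$ was accepted, and $H(x)\le R_j$. We apply Theorem 4 to $u$ with

$$x_0=x,\qquad R=H(x)/4,\qquad f=u_j .$$

Since $R\le R_j/4$, condition (i) follows from (3.6b). Condition (ii) follows from (3.6a) and $\bar u_j=\bar z$.

For (iii), the residual of $u$ is controlled by (2.6), because $H(x_Q)\le4R+|x_Q-x|$. The residual of $u_j$ is controlled by (3.6a) when $x_Q\in B(x,R_j/4)$. For all other $Q$ we have $H_j(x_Q)\le5|x_Q-x|$, and (2.6) applies again. All three conditions therefore hold with $\Lambda=\Lambda(K,\tau)$.

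Given $Q$, we take $x=x_Q$ and obtain $|\langle Ku-z,\psi_Q\rangle|\le C\delta$ from (2.8). Since $Ku-z$ has mean zero, the proof is complete. □

## 5 Gaussian Noise

Divide $\Omega$ into $N=m^2$ equal square pixels, and let $\Pi$ be the orthogonal projection onto pixelwise constant functions. We observe

$$z=\Pi K\hat u+\eta,$$

where $K$ satisfies Assumption 1 and the pixel values of $\eta$ are independent centred Gaussian variables with known variance $\sigma^2$. We keep $\sigma>0$ fixed and put

$$\varepsilon=\sigma/m,\qquad\delta=3\varepsilon\sqrt{\log N}. \tag{5.1}$$

In this section $u$ is the output of either algorithm with a fixed $\tau\ge\tau_0$, and constants do not depend on $m$.

### 5.1 Upper Bound for the Noise

**Lemma 9** *Let $\|\hat u\|_{L^\infty}\le L$. Then $\|(I-\Pi)K\hat u\|_W=o(1/m)$, uniformly in $\hat u$. For $m\ge m_0(K,L,\sigma)$, condition (3.1) holds with probability at least $1-2/N$.*

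*Proof* We have $|\hat u_Q|\le CL$. Level $h$ of the expansion (2.2) of $K\hat u$ is thus bounded by $CLh^a$, and its gradient by $CLh^{a-1}$. Hence

$$\|(I-\Pi)K\hat u\|_{L^\infty}\le CL\sum_hh^a\min\big(1,(mh)^{-1}\big)\to0 .$$

Poincaré's inequality gives $\|(I-\Pi)\psi_Q\|_{L^1}\le CJ(\psi_Q)/m\le C/m$. Since $I-\Pi$ is an orthogonal projection, the first assertion follows.

For a basis function $\psi$, the variable $\langle\eta,\psi\rangle$ has variance $\varepsilon^2p_\psi$, where $p_\psi=\|\Pi\psi\|_{L^2}^2\le1$ and $\sum_\psi p_\psi=N$. For $t^2\ge2$,

$$P\big(|\langle\eta,\psi\rangle|>\varepsilon t\big)\le2e^{-t^2/(2p_\psi)}\le2p_\psi e^{-t^2/2}.$$

Sum over $\psi$ and take $t=2\sqrt{\log N}$. □

### 5.2 Minimax Rates

**Theorem 10** *Fix $L>0$, and consider one of the following cases:*

(a) $\mathcal F=\{v:\|v\|_{L^\infty}\le L,\ J(v)\le L\}$, *with* $q_*\le q<\infty$ *and* $\vartheta=\frac1{(1+a)q}$;

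(b) $\mathcal F=\{v:\|v\|_{L^\infty}\le L,\ |v(x)-v(y)|\le L|x-y|^\gamma\}$, *with* $0<\gamma\le1$, $q=\infty$ *and* $\vartheta=\frac{\gamma}{\gamma+1+a}$.

*There are $c,C>0$ such that the following holds for all large $m$. For every $\hat u\in\mathcal F$, with probability at least $1-2/N$,*

$$\|u-\hat u\|_{L^q}\le C\delta^\vartheta .$$

*For every estimator $\tilde u$ there is $\hat u\in\mathcal F$ with $P(\|\tilde u-\hat u\|_{L^q}\ge c\delta^\vartheta)\ge\frac12$.*

The algorithms do not use $L$, $q$ or $\gamma$. Case (a) always includes $q=2$.

*Proof* We work on the event of Lemma 9. In case (b), use (1.3) with $R=\delta^{1/(\gamma+1+a)}$. In case (a), (1.3) with $R=\frac14$ bounds $\|u-\hat u\|_{L^\infty}$ by a constant. Then $\|u-\hat u\|_{L^q}^q\le C\|u-\hat u\|_{L^{q_*}}^{q_*}$, and (3.3) applies.

For the lower bounds we use Fano's lemma [23, Chap. 2] in the following form. If $T\ge16$ distributions have Kullback–Leibler divergence at most $\frac14\log T$ from one fixed distribution, then every rule for identifying them errs with probability at least $\frac12$ under one of them.

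Fix an integer $p>a/2$ and a nonzero $\zeta=\Delta^p\zeta_0$ with $\zeta_0\in C_c^\infty((0,1)^2)$. Let $h=1/n$ with $n\in\mathbb N$. For $I\subset\{0,\dots,n-1\}^2$ and $A>0$, put

$$v_I(x)=A\sum_{i\in I}\zeta(nx-i).$$

Then $\|v_I\|_{L^2}\le CAh\sqrt{\#I}$ and $\|v_I\|_{H^{-2p}}\le CAh^{1+2p}\sqrt{\#I}$. By interpolation,

$$\|Kv_I\|_{L^2}\le C\|v_I\|_{H^{-a}}\le CAh^{1+a}\sqrt{\#I}. \tag{5.2}$$

If $Ah^{1+a}\le\kappa\delta$, the divergence between the data generated by $v_I$ and by $0$ is therefore

$$\|\Pi Kv_I\|_{L^2}^2/(2\varepsilon^2)\le C\kappa^2\,\#I\,\log N .$$

Take $A=c_1$ in case (a) and $A=c_1h^\gamma$ in case (b), with $c_1>0$ small. Let $n$ be the smallest integer with $Ah^{1+a}\le\kappa\delta$. For large $m$ we have $\log n\ge c\log N$, with $c$ independent of $\kappa$.

In case (b), use the $n^2$ singletons $I$. The resulting images lie in $\mathcal F$ and are $ch^\gamma$ apart in $L^\infty$.

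In case (a), use sets $I$ with one element in each column. Then $J(v_I)\le Cc_1$, so $v_I\in\mathcal F$. A greedy choice yields at least $n^n/(2^nn^{n/2})$ such sets, any two of which differ in at least $n/2$ columns. The corresponding images are $ch^{1/q}$ apart in $L^q$.

In both cases Fano's lemma applies for small $\kappa$, and the separation is of order $\delta^\vartheta$. □

### 5.3 Comparison with Scalar Parameters

Let $F=\{x\in\Omega:|x|\ge\frac14\}$, and let $u^\alpha$ solve (1.2) with a constant $\alpha>0$.

**Theorem 11** *There are constants $c,C>0$, discs $D_m$, and images $\hat u_m$ which are uniformly bounded in $BV\cap L^\infty$, equal to $1$ on $D_m$ and equal to $0$ on $F$, such that the following holds with probability tending to one.*

(i) *The adapted restoration satisfies*
$$\|u-\hat u_m\|_{L^\infty(D_m)}\le\tfrac14\qquad\text{and}\qquad\|u-\hat u_m\|_{L^\infty(F)}\le C\delta .$$

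(ii) *Simultaneously for all $\alpha>0$,*
$$|u^\alpha-\hat u_m|\ge\tfrac34\ \text{ a.e. on }D_m\qquad\text{or}\qquad\|u^\alpha-\hat u_m\|_{L^\infty(F)}\ge c .$$

*Proof* Fix an integer $p>a+\frac12$. Choose $\zeta_0\in C_c^\infty(B(0,2))$ equal to a suitable multiple of $|x|^{2p}$ on $B(0,1)$, so that $\zeta=\Delta^p\zeta_0$ equals $1$ there. Set

$$\hat u_m=\zeta(\cdot/r),\qquad r^{1+a}=\Gamma\delta,\qquad D_m=B(0,r/2).$$

By (1.3), the error of $u$ is at most $C/\Gamma$ on $D_m$ and at most $C\delta$ on $F$. A large fixed $\Gamma$ gives (i). As in (5.2), $\|K\hat u_m\|_{L^2}\le C\Gamma\delta$. On the event of Lemma 9 we thus have $\|z\|_W\le\delta':=C_1\delta$.

*Large parameters.* Let $\alpha\ge\Gamma'\delta r^a$, and write $\alpha=\delta'H^a$ with $H$ constant. By (2.2) and (2.4),

$$|\langle z-\bar z,Kv\rangle|\le C\delta'J(v).$$

Hence there is $H_1=H_1(K)\ge1$ such that $u^\alpha\equiv\bar z$ whenever $H\ge H_1$. If $H<H_1$, apply Theorem 4 at every point, with noise level $\delta'$, $f=c=0$ and $R=H/(4H_1)$. Condition (iii) follows from (2.6), and we obtain $\|u^\alpha\|_{L^\infty}\le C\delta'H^{-1-a}$. Since $H\ge(\Gamma'/C_1)^{1/a}r$, a large fixed $\Gamma'$ ensures $\|u^\alpha\|_{L^\infty}\le\frac14$ in both cases, for large $m$. This is the first alternative in (ii).

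*Small parameters.* Let $\alpha<\Gamma'\delta r^a$. Testing (2.5) with $g_Q$ gives

$$|\langle Ku^\alpha-z,\psi_Q\rangle|\le C\alpha h_Q^{-a}. \tag{5.3}$$

Take a dyadic $h\in[\Gamma''r,2\Gamma''r)$. There are at least $ch^{-2}$ squares of side $h$ with $|x_Q|\ge\frac38$. Since $\|(I-\Pi)\psi_Q\|_{L^2}\le C/(mh)\to0$, the corresponding variables $\langle\eta,\psi_Q\rangle$ have mutual mean-square distances at least $\varepsilon$. Their variances are at most $\varepsilon^2$.

By Sudakov's minoration and Gaussian concentration [18, Chap. 3], the maximum of $T$ such variables exceeds $c\varepsilon\sqrt{\log T}$ with probability tending to one as $T\to\infty$. Hence one of these squares, $Q$, satisfies $\langle\eta,\psi_Q\rangle\ge3c_0\delta$, where $c_0>0$ depends only on $a$.

By (2.3) and Lemma 9, $\langle\Pi K\hat u_m,\psi_Q\rangle=o(\delta)$. Fix $\Gamma''$ so large that the right side of (5.3) is at most $c_0\delta$ on level $h$. Then

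$$\langle u^\alpha,\theta_Q\rangle\ge c_0\delta h^{-1-a}\ge c>0. \tag{5.4}$$

It remains to localize (5.4) to $F$. By (5.3) and $\|z\|_W\le\delta'$, all coefficients satisfy $|u^\alpha_P|\le Ch_P^{-1-2a}$. Insert the expansion (2.2) and write $g_P=\Delta^p\Delta^{-p}g_P$. Then (2.3) yields

$$|\langle u^\alpha,\phi\rangle|\le C\int_\Omega\big(|\phi|+|\Delta^p\phi|\big)\,dx\qquad\text{for smooth }\phi .$$

Let $\chi$ be a smooth cutoff supported in $F$ and equal to $1$ for $|x|\ge\frac13$. The choice $\phi=(1-\chi)\theta_Q$ shows that $\langle u^\alpha,(1-\chi)\theta_Q\rangle\to0$, uniformly in $\alpha$. Since $\|\theta_Q\|_{L^1}\le C$, (5.4) gives the second alternative. □

This example also explains why (3.6a) tests coefficients of the residual, rather than its local variance as in [8]. By (2.3), $|(\hat u_m)_Q|\le C\min(1,(r/h_Q)^{2p})$, and so $\|K\hat u_m\|_{L^\infty}\le Cr^a$. Leaving the entire detail in the residual raises the expected local variance on a window of $\omega^2$ pixels by at most

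$$C\min\big(r^{2a},\omega^{-2}\log N\big)\le Cr^a\sqrt{\log N}/\omega .$$

For every $\omega$, this is negligible compared with the standard deviation $\sqrt2\,\sigma^2/\omega$ of that statistic under pure noise.

## 6 Tomography

Let $K$ now be the Radon transform on $\mathbb R^2$, normalized so that $\|Kv\|_{L^2}=\|(-\Delta)^{-1/4}v\|_{L^2}$. Let $X$ be the space of $v\in L^2(\mathbb R^2)$ for which this norm is finite. It contains $L^1\cap L^2$. Let $\Psi_Q$ be the Meyer basis of $L^2(\mathbb R^2)$, indexed by dyadic squares of all sizes, and put

$$a=\tfrac12,\qquad\psi_Q=K(-\Delta)^{1/4}\Psi_Q .$$

In (1.2) we minimize over $u\in X$ of finite variation, and the fidelity term is taken in $L^2(S^1\times\mathbb R)$.

**Theorem 12** *Let $\hat u\in X$ and $z\in L^2(S^1\times\mathbb R)$ satisfy $\sup_Q|\langle z-K\hat u,\psi_Q\rangle|\le\delta$. For $\tau$ above a fixed constant, the hierarchical algorithm on $\Omega=\mathbb R^2$ stops after at most $\max(1,2\log_2(\|\hat u\|_{L^2}/\delta))$ solves. Its output satisfies (1.3) with $a=\frac12$.*

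*Proof* Each weight lies between two positive constants. Minimizers exist by the Sobolev inequality $\|v\|_{L^2}\le CJ(v)$, and they are unique by injectivity.

The $\psi_Q$ form an orthonormal basis of the closure of $KX$. The functions in (2.1) become

$$\theta_Q=h_Q^{-3/2}(-\Delta)^{-1/4}\Psi_Q,\qquad g_Q=h_Q^{3/2}(-\Delta)^{1/4}\Psi_Q .$$

They are rescaled translates of finitely many Schwartz functions with spectrum in an annulus, so Lemma 2 holds. The expansions (2.2) hold for $v\in X$ without the means, the second one in tempered distributions.

The proofs of Lemma 3, Theorem 4, the first assertion of Theorem 5, Lemma 6 and Theorem 8 use $K$ only through these facts. They apply once all terms involving means are deleted. In Appendix A, the function $e$ belongs to $X$ and is paired only with Schwartz functions. Every function inserted into (2.5) is integrable and has finite variation, and hence belongs to $X$. The sums over coarse levels are now infinite, but they are bounded there by convergent geometric series. □

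## 7 Conclusions

For elliptic blurs of finite order and a known noise level, local tests on TV restorations suffice to select a spatially dependent parameter with the pointwise accuracy (1.3). Logarithmically many restorations are enough, the method attains the minimax rates of Theorem 10, and no scalar parameter has the same local accuracy.

The analysis concerns the continuous model with the weight in the TV term. The threshold $\tau_0$ is independent of the image and of the noise level, but we have not computed a practical value for it. Weights in the fidelity term and Gaussian blur remain outside the present results.

## Appendix A: Proof of Theorem 4

**Normalization.** Put $e=u-f+(f-c)\mathbf 1_B$. Then $e=u-c$ on $B$, and

$$\rho_Q=h_Q^{1+a}e_Q-\nu_Q,\qquad\nu_Q:=\langle z-Kf,\psi_Q\rangle+h_Q^{1+a}\langle(f-c)\mathbf 1_B,\theta_Q\rangle. \tag{A.1}$$

By (i) and $\|\theta_Q\|_{L^2}\le C/h_Q$, the last term is at most $C\delta(h_Q/R)^a$ in modulus. By (i), (ii) and $\bar u=\bar z$, we have $|\bar e|\le CA$, where $A=\delta R^{-1-a}$.

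Move $x_0$ to the origin and measure lengths in units of $R$. Replace $u$ and $e$ by $(u-c)/A$ and $e/A$. Divide $\rho_Q$ and $\nu_Q$ by $\delta$, and $\alpha$ by $\delta R^a$. Transport the $g_Q$ as functions and the $\theta_Q$ as densities. The second expansion in (2.2), as well as (2.3)–(2.5) and the first identity in (A.1), keep their form. In particular, both sides of (2.5) are divided by $\delta^2$.

Write $B_s=B(0,s)$ and $\langle x\rangle=1+|x|$. We now have $e=u$ on $B_1$ and $|\bar e|\le C$. For all $Q$,

$$|\rho_Q|\le C\big(1+\langle x_Q\rangle/h_Q\big)^a,\qquad|\nu_Q|\le C\big(1+\langle x_Q\rangle/h_Q\big)^a+Ch_Q^a, \tag{A.2}$$

and

$$|\nu_Q|\le C\qquad\text{if }x_Q\in B_1\text{ and }h_Q\le1. \tag{A.3}$$

The rescaled window function is 1-Lipschitz and at least $2$ at the origin. With $\alpha_0=\alpha(0)\ge1$ it follows that

$$\alpha\le\alpha_0\langle x\rangle^a\ \text{ everywhere},\qquad\alpha\ge2^{-a}\alpha_0\ \text{ on }B_1. \tag{A.4}$$

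Below, $n$ is as large as needed. The exponent $M$ depends only on $a$ and may increase from line to line.

**Step 1: A weak bound for $e$.** Since $\langle x_Q\rangle\le\langle x\rangle+h_Qd_Q(x)$, (A.1) and (A.2) imply

$$\sum_{h_Q=h}|e_Q|\,d_Q(x)^{-n}\le C\langle x\rangle^a\max\big(h^{-1},h^{-1-2a}\big). \tag{A.5}$$

Fix an integer $p>a+\frac12$, and pair the expansion of $e$ with a smooth function $\phi$. On the levels $h<1$, use $\langle g_Q,\phi\rangle=\langle\Delta^{-p}g_Q,\Delta^p\phi\rangle$. Then (2.3) and (A.5) give

$$|\langle e,\phi\rangle|\le C\int\langle x\rangle^a\big(|\phi|+|\Delta^p\phi|\big)\,dx. \tag{A.6}$$

**Step 2: The local variation.** Let $V(s)=|Du|(B_s)$. Fix $\frac12\le s<s'\le1$, put $t=(s'-s)/5$ and $s_i=s+it$, and let $0<\ell\le t$. Choose smooth cutoffs $\varphi$ and $\chi$ with values in $[0,1]$ and with $i$th derivatives of size $O(t^{-i})$, such that

$$\varphi=1\text{ on }B_s,\quad\operatorname{supp}\varphi\subset B_{s_1},\qquad\chi=1\text{ on }B_{s_3},\quad\operatorname{supp}\chi\subset B_{s_4}.$$

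Call $Q$ *near* if $x_Q\in B_{s_2}$.

By (A.6), a mollification of $u$ at scale $\ell$ is bounded by $C\ell^{-2p}$ on $B_{s_4}$. It differs from $u$ by at most $\ell V(s')$ in $L^1(B_{s_4})$. Thus

$$\|u\|_{L^1(B_{s_4})}\le\ell V(s')+C\ell^{-2p}. \tag{A.7}$$

With $\ell=t$ this gives $J(\chi u)\le CV(s')+Ct^{-M}$.

For a near square with $h_Q\le1$, write

$$e_Q=\langle\chi u,\theta_Q\rangle+\langle e,(1-\chi)\theta_Q\rangle .$$

On the support of $1-\chi$ we have $d_Q(x)\ge t\langle x\rangle/(3h_Q)$. By (A.6) and (2.3), the second term is therefore at most $Ct^{-M}h_Q$ in modulus. There are at most $Ch^{-2}$ near squares on level $h$. Applying (2.4) to $\chi u$, we obtain for every $h\le1$

$$\sum_{h_Q=h,\ Q\text{ near}}h\,|e_Q|\le Y:=CV(s')+Ct^{-M}. \tag{A.8}$$

We shall test (2.5) with

$$v=\sum_{h_Q\le\ell}\varphi(x_Q)\,e_Q\,g_Q .$$

This series converges in $L^1$ by (A.8), since $\|g_Q\|_{L^1}\le Ch_Q^2$. Using $\varphi u=\varphi e$, we find

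$$w:=\varphi u-v=\varphi\Big(\bar e+\sum_{h_Q>\ell}e_Qg_Q\Big)+\sum_{h_Q\le\ell}\big(\varphi-\varphi(x_Q)\big)e_Qg_Q .$$

We estimate $\int\langle x\rangle^a|\nabla w|$ in three parts.

- By (A.5), the expression in large parentheses and its gradient are at most $C\ell^{-2-2a}$ on $B_1$. The first term thus contributes at most $C\ell^{-M}$.
- For near $Q$ we have $|\nabla((\varphi-\varphi(x_Q))g_Q)|\le Ct^{-1}d_Q^{-n}$ and $\langle x\rangle\le2d_Q(x)$. Each such square contributes at most $Ch_Q^2|e_Q|/t$. By (A.8), these contributions sum to at most $C\ell Y/t$.
- For the other squares, $\varphi(x_Q)=0$ and $d_Q\ge t/h_Q$ on the support of $\varphi$. By (A.5), level $h$ contributes at most $Ct^{-1}h^{-2-2a}(h/t)^n$. The total is at most $Ct^{-M}$.

The same bounds hold without the gradient. Hence $w\in W^{1,1}$ and $v\in BV$, and (A.4) gives

$$J_\alpha(w)\le C\alpha_0\big(\ell Y/t+\ell^{-M}\big). \tag{A.9}$$

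By biorthogonality, $v_Q=\varphi(x_Q)e_Q$ for $h_Q\le\ell$, and $v_Q=0$ otherwise. The quadratic part of $\mathcal L(v)$ is therefore nonnegative. From (A.1), (A.3) and (A.8),

$$\mathcal L(v)=\sum_{h_Q\le\ell}\varphi(x_Q)\Big(\big(h_Q^{1+a}e_Q\big)^2-\nu_Qh_Q^{1+a}e_Q\Big)\ge-C\ell^aY. \tag{A.10}$$

On the other hand, $u-v=(1-\varphi)u+w$, so (2.5) implies

$$\mathcal L(v)\le-\int\alpha\varphi|Du|+\int\alpha|\nabla\varphi||u|\,dx+J_\alpha(w).$$

Combine this with (A.4) and (A.7)–(A.10), and divide by $\alpha_0\ge1$. The result is

$$V(s)\le C\big(\ell^a+\ell/t\big)V(s')+C\ell^{-M}.$$

Taking $\ell$ to be a sufficiently small fixed multiple of $t$, we arrive at

$$V(s)\le\tfrac12V(s')+C(s'-s)^{-M}\qquad\text{for }\tfrac12\le s<s'\le1 .$$

A bounded nonnegative function with this property satisfies $V(s)\le C'(1-s)^{-M}$, where $C'$ depends only on $C$ and $M$ [12, Lemma 6.1]. Hence $V(\frac9{10})\le C$.

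Now use (A.7) and (A.8) with $s=\frac34$ and $s'=\frac9{10}$. They give $\|u\|_{L^1(B_{3/4})}\le C$, and $h_Q|e_Q|\le C$ whenever $x_Q\in B_{3/4}$ and $h_Q\le1$. By (A.1) and (A.3) for $h_Q\le1$, and by (A.2) for $h_Q>1$,

$$|\rho_Q|\le C\qquad\text{for all }Q\text{ with }x_Q\in B_{3/4}. \tag{A.11}$$

This proves (2.8) and the bound on the variation in (2.7).

**Step 3: The residual as a lower order term.** We claim that, for $0<\ell\le1$ and every $v\in BV$ vanishing outside $B_{2/3}$,

$$|\mathcal L(v)|\le C\ell^aJ(v)+C\alpha_0\ell^{-3}\|v\|_{L^1}. \tag{A.12}$$

With $v^0=\bar v+\sum_{h_Q>\ell}v_Qg_Q$ we have

$$\mathcal L(v)=\mathcal L(v^0)+\sum_{h_Q\le\ell}h_Q^{1+a}\rho_Qv_Q .$$

In the last sum, the squares with $x_Q\in B_{3/4}$ contribute at most $C\ell^aJ(v)$, by (A.11) and (2.4). For the other squares and $y\in B_{2/3}$, we have $d_Q(y)\ge1/(12h_Q)$ and, by (A.2), $|\rho_Q|\le Ch_Q^{-a}d_Q(y)^a$. By (2.3) they contribute at most $C\|v\|_{L^1}$.

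To estimate $v^0$, note that $1+|x-y|/h_Q\le d_Q(x)d_Q(y)$. Thus

$$\sum_{h_Q=h}|v_Q||\nabla g_Q(x)|\le Ch^{-3}\int|v(y)|\big(1+|x-y|/h\big)^{-n}dy .$$

On $B_1$, summation over $h>\ell$ gives $|\nabla v^0|\le C\ell^{-3}\|v\|_{L^1}$. For $|x|>\frac56$ we have $v^0=-\sum_{h_Q\le\ell}v_Qg_Q$, and summation over $h\le\ell$ gives $|\nabla v^0|\le C\langle x\rangle^{-n}\|v\|_{L^1}$. By (2.5) and (A.4),

$$|\mathcal L(v^0)|\le J_\alpha(v^0)\le C\alpha_0\ell^{-3}\|v\|_{L^1},$$

which proves (A.12).

**Step 4: De Giorgi's iteration.** Let $\beta\ge0$ and $U=(u-\beta)_+$. Let $\varphi$ be a smooth cutoff with values in $[0,1]$ that vanishes outside $B_{2/3}$. We have $u-\varphi U=\min(u,\beta)+(1-\varphi)U$, and the coarea formula gives $|Du|=|D\min(u,\beta)|+|DU|$. Hence (2.5) yields

$$\int\alpha\varphi|DU|\le\int\alpha|\nabla\varphi|U\,dx+|\mathcal L(\varphi U)| .$$

Insert (A.12) and use (A.4). For a small fixed $\ell$, the term $C\ell^aJ(\varphi U)$ can be absorbed. With the Sobolev inequality we obtain

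$$\|\varphi U\|_{L^2}\le CJ(\varphi U)\le C\int\big(\varphi+|\nabla\varphi|\big)U\,dx. \tag{A.13}$$

For $b>0$ set

$$r_i=\tfrac12+\tfrac16\,2^{-i},\qquad\beta_i=b(1-2^{-i}),\qquad I_i=\int_{B_{r_i}}(u-\beta_i)_+\,dx .$$

The set $\{u>\beta_{i+1}\}\cap B_{r_i}$ has measure at most $2^{i+1}I_i/b$. Apply (A.13) with $\beta=\beta_{i+1}$ and a cutoff between $B_{r_{i+1}}$ and $B_{r_i}$. The Cauchy–Schwarz inequality gives

$$I_{i+1}\le C\,2^{3i/2}\,b^{-1/2}\,I_i^{3/2}.$$

If $b\ge64C^2I_0$, induction shows that $I_i\le8^{-i}I_0$, so that $u\le b$ a.e. on $B_{1/2}$. By Step 2, $I_0$ is bounded by a constant. The same argument applies to $-u$. Undoing the normalization completes the proof of (2.7). □
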